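\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Drag}{\mathcal{D}}
\newcommand{\Hull}{\mathcal{P}}
\newcommand{\Yin}{Y_c^{\mathrm{in}}}
\newcommand{\Yan}{Y_c^{\mathrm{an}}}
\newcommand{\gd}{\dot\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\gs}{\geqslant}
\newcommand{\ls}{\leqslant}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\div}{\operatorname{div}}
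\newcommand{\dd}{\,\mathrm{d}}

\title{In-plane critical yield numbers of linked particles in Bingham fluids and Kahane sieves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ rigid cylinders, linked so that they share one velocity, which settle in a large container of Bingham fluid. For anti-plane flow, the critical yield number is known to be the area of the solid cross-section divided by the least perimeter of a set enclosing it. We determine by how much this formula can overestimate the critical yield number of in-plane flow: the largest possible factor is of order $\sqrt{\log N}$. The upper bound holds for all shapes, sizes and positions of the particles, and is proved by constructing an incompressible flow around them scale by scale. It is attained by a row of discs placed along a set introduced by Kahane. We also show that any fixed fraction, less than one, of the plastic drag of a convex particle is retained by a subset with at most $N$ components and perimeter $O(1/\sqrt{\log N})$, and that this order is optimal.
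\end{abstract}

\section{Introduction}
\label{sec:intro}

A heavy body can remain at rest in a yield stress fluid. For the model of Bingham \cite{Bin22}, this happens exactly when the ratio of yield stress to buoyancy stress reaches a threshold $Y_c$, the \emph{critical yield number}. The threshold does not involve the viscosity, so one hopes to read it off from the geometry. Mosolov \& Miasnikov \cite{MosMia65} achieved this for flow along a duct, where it is governed by a ratio of area to perimeter.

Frigaard, Iglesias, Mercier, P\"oschl \& Scherzer \cite{FIMPS17} obtained an equally complete answer for particles in anti-plane flow, that is, for vertical cylinders which sink along their axes with a common velocity. They reduce the computation of $Y_c$ to two set optimization problems of Cheeger type. As the container grows, their answer becomes
\begin{equation}\label{eq:formula}
Y_c\to\frac{|\Omega_s|}{\Hull(\Omega_s)},\qquad
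\Hull(\Omega_s):=\inf\{\per V:\ V\supset\Omega_s\text{ bounded}\},
\end{equation}
where $\Omega_s\subset\R^2$ is the cross-section of the solid. In other words, the largest force that the fluid can exert without moving is the yield stress times the least enclosing perimeter. Particles with independent velocities were treated afterwards in \cite{IMS20}, again in anti-plane flow.

The in-plane case, in which the same cylinders lie horizontally and fall across their axes, is left open in \cite{FIMPS17}. Much is known about individual shapes. The disc is treated in \cite{RanHou84}, other symmetric particles in \cite{PutFri10,ChaFri17a}, and three-dimensional bodies in \cite{Ber85,IMCF20}, the latter by a general variational method. Chaparian \& Frigaard \cite{ChaFri17b} found that different particles may share one yield limit, because they are hidden in the same unyielded envelope. However, the coarea formula, on which the anti-plane theory rests, is no longer available; see \cite{BIW24} for the difficulties of the vectorial setting. We know of no earlier sharp comparison between in-plane yield numbers and perimeter for general collections of particles.

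In this paper we ask how far \eqref{eq:formula} survives in in-plane flow, if only up to a factor. In a large container the in-plane critical yield number is $|\Omega_s|/\Drag(\Omega_s)$, where $\Drag$ is the plastic drag defined in \eqref{eq:drag}. For a single particle, $\Drag$ and $\Hull$ are comparable. For $N\gs2$ linked particles we prove that, with absolute constants $c,C>0$,
\begin{equation}\label{eq:main}
c\sqrt{\log N}\ \ls\ \sup\frac{\Drag(\Omega_s)}{\Hull(\Omega_s)}\ \ls\ C\sqrt{\log N},
\end{equation}
where the supremum runs over all nonempty bounded open sets $\Omega_s\subset\R^2$ with at most $N$ connected components. Thus \eqref{eq:formula} does not extend to in-plane flow even up to a constant. The reason is the pressure, which the yield criterion does not limit. A sieve of arbitrarily small perimeter can carry a pressure jump so large that it resists like a solid plate.

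The sieve itself is classical. Piranian \cite{Pir66} and Kahane \cite{Kah69} constructed singular measures whose primitives belong to the Zygmund class, and Kahane's measure lives on a compact set of zero length. Square roots of logarithms are typical of such measures on the line, see Makarov \cite{Mak89}. They enter here because the Zygmund class is in duality with traces of $W^{2,1}$ functions, see \cite{MirRus15} for the trace theory. We make this link explicit with a stress field.

Most of our work goes into the upper bound in \eqref{eq:main}, which says that no arrangement in the plane does better than Kahane's arrangement on a line. It may be read as a statement on capacities. The scalar $BV$ capacity is comparable to Hausdorff content \cite{MeyZie77}, and \eqref{eq:main} gives the exact loss when the test fields have to be divergence free. No separation between the particles is assumed, so flows around single particles cannot simply be added. We use instead an induction on scales with a Bellman function, a technique which goes back to Burkholder \cite{Bur84}.

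\subsection{Summary and outline}
Section \ref{sec:model} recalls the in-plane model. In Section \ref{sec:drag} we express both critical yield numbers through $\Drag$ and $\Hull$, and state the main result, Theorem \ref{thm:main}.\\
Section \ref{sec:flows} contains the construction of flows around arbitrary families of discs, and with it the upper bound in \eqref{eq:main}.\\
Section \ref{sec:examples} is devoted to examples. A row of discs gives the lower bound in \eqref{eq:main}. We then replace a convex particle by a sieve with nearly the same drag and with perimeter of the least possible order. Lastly, we show that in three dimensions the ratio of drag to surface area is unbounded even for one particle.\\
The particles are linked throughout, as in \cite{FIMPS17}. Our subject is how large $\Drag/\Hull$ can be; a lower bound for this ratio is proved only for a single particle.

\section{Modelling}
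\label{sec:model}
The container is a bounded Lipschitz domain $\Omega\subset\R^2$. The solid occupies a nonempty open set $\Omega_s$ with closure in $\Omega$, whose connected components are the particles. Gravity points along $-e_2$. For a velocity field $u$ we write
\[
\gd(u)=\nabla u+\nabla u^T,\qquad |\gd|=\Big(\tfrac12\sum\nolimits_{i,j}\gd_{ij}^2\Big)^{1/2}.
\]
In dimensionless variables, slow steady flow of the fluid is governed by
\[
\div u=0,\qquad \div\tau=\nabla p,\qquad
\begin{cases}
\tau=\big(1+Y/|\gd|\big)\gd&\text{if }|\tau|>Y,\\
\gd=0&\text{if }|\tau|\ls Y,
\end{cases}
\]
with no slip on all boundaries. Here $p$ is the pressure without its hydrostatic part, and the yield number $Y$ is the ratio of yield stress to buoyancy stress.

\begin{ass}\label{ass:linked}
The particles are linked and translate vertically with one common velocity.
\end{ass}

We shall see in Remark \ref{rem:rotation} that the bounds on yield numbers in our main result persist if the assembly may also drift and rotate. Under Assumption \ref{ass:linked}, the velocity minimizes (cf.~\cite{PutFri10,IMCF20})
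\begin{equation}\label{eq:energy}
\frac12\int_\Omega|\gd(u)|^2+Y\int_\Omega|\gd(u)|+\int_{\Omega_s}u_2
\end{equation}
among the divergence free $u\in H_0^1(\Omega;\R^2)$ which equal a constant multiple of $e_2$ in $\Omega_s$. We often work with stream functions, writing $u=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$. The condition $u=e_2$ then reads $\nabla\psi=e_1$.

Unless a dependence is indicated, $c$ and $C$ denote positive absolute constants.

\section{Critical yield numbers and plastic drag}
\label{sec:drag}
The first term of \eqref{eq:energy} is quadratic, and the other two are positively homogeneous of degree one. Hence $u=0$ is the minimizer exactly when $Y\gs\Yin(\Omega)$, with the following definition.

\begin{definition}
The \emph{plastic drag} of $\Omega_s$ in $\Omega$ is
\begin{equation}\label{eq:drag}
\Drag(\Omega_s;\Omega):=\inf\Big\{\int_\Omega|\gd(u)|:\ u\in H^1_0(\Omega;\R^2),\ \div u=0,\ u=e_2\text{ in }\Omega_s\Big\},
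\end{equation}
and the in-plane critical yield number is $\Yin(\Omega):=|\Omega_s|/\Drag(\Omega_s;\Omega)$. We denote by $\Drag(\Omega_s)$ the same infimum over compactly supported $u\in H^1(\R^2;\R^2)$.
\end{definition}

The anti-plane critical yield number of \cite{FIMPS17}, for the same cross-sections, is
\[
\Yan(\Omega):=|\Omega_s|\Big/\inf\Big\{\int_\Omega|\nabla v|:\ v\in H_0^1(\Omega),\ \int_\Omega v=0,\ v=1\text{ in }\Omega_s\Big\}.
\]
Extension by zero and the coarea formula give, respectively,
\begin{equation}\label{eq:limits}
\Yin(\Omega)\ls\frac{|\Omega_s|}{\Drag(\Omega_s)},\qquad \Yan(\Omega)\ls\frac{|\Omega_s|}{\Hull(\Omega_s)}.
\end{equation}
Let $\Omega=\alpha\Omega_0$, with $\Omega_0$ a bounded convex neighbourhood of the origin, and let $\alpha\to\infty$. The first inequality becomes an equality in the limit, by definition. For particles with Lipschitz boundary so does the second, by \cite[Section 4.4]{FIMPS17}.

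\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $N\gs2$:
\begin{enumerate}[i)]
\item Every nonempty bounded open set $\Omega_s\subset\R^2$ with at most $N$ components satisfies
\[
\Drag(\Omega_s)\ls\Drag(\Omega_s;\Omega)\ls C\sqrt{\log N}\;\Hull(\Omega_s)
\]
whenever $\dist(\Omega_s,\partial\Omega)\gs C\,\Hull(\Omega_s)$. In such containers,
\[
\Yin(\Omega)\gs\frac{c}{\sqrt{\log N}}\;\Yan(\Omega).
\]
\item There is a union $\Omega_s$ of at most $N$ discs with disjoint closures such that
\[
\Drag(\Omega_s)\gs c\sqrt{\log N}\;\Hull(\Omega_s).
\]
For this set, $\Yin(\alpha\Omega_0)\ls C\,\Yan(\alpha\Omega_0)/\sqrt{\log N}$ for all large $\alpha$.
\end{enumerate}
\end{thm}

The statements on yield numbers follow from those on $\Drag$ by \eqref{eq:limits} and the limits just recalled. Part i) is proved in Section \ref{sec:conclusion}, and part ii) in Example \ref{ex:row}. The perimeter enters part i) only through the following standard covering property.

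\begin{lem}\label{lem:cover}
If $\Omega_s$ has at most $N$ components, it is covered by at most $N$ closed discs, centred in $\overline{\Omega}_s$, whose radii have sum at most $\Hull(\Omega_s)/2$.
\end{lem}
\begin{proof}
Fix a bounded set $V\supset\Omega_s$ of finite perimeter, and a compact connected subset of each particle. A fine enough mollification of $1_V$ equals $1$ on these subsets. By the coarea formula and Sard's theorem, one of its superlevel sets is smooth, contains the subsets, and has perimeter at most $\per V$. Each component of this set has diameter at most half its perimeter. So the subsets are covered by at most $N$ discs, centred in $\Omega_s$, with radii of sum at most $\per V/2$. Now let the subsets exhaust the particles and $\per V\to\Hull(\Omega_s)$, and take a subsequence along which centres and radii converge.
\end{proof}

\section{Flows around linked particles}
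\label{sec:flows}
After a short look at one particle, we construct flows around any finite family of discs. There are four steps.
\begin{itemize}
\item We localize the problem to straight or circular channels, and propose a bound for the cost of a channel in terms of the solid it contains.
\item In a short channel, a vortex moves flux from one half to the other. This proves the bound up to a small loss (Proposition \ref{prop:short}).
\item A long channel can be cut across with no loss at all (Proposition \ref{prop:long}).
\item An induction over about $\log N$ scales concludes (Theorem \ref{thm:discs}).
\end{itemize}

\subsection{Particular case: a single particle}
\begin{prop}\label{prop:one}
If $\Omega_s$ is connected, then $\frac2\pi\Hull(\Omega_s)\ls\Drag(\Omega_s)\ls C\,\Hull(\Omega_s)$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:cover} and a translation, $\Omega_s$ lies in the disc of radius $\Hull(\Omega_s)/2$ about the origin. Cutting off the stream function $x_1$ at this scale gives the upper bound.

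For the lower bound, let $u$ be admissible and $\xi=(\pm1,1)/\sqrt2$. On almost every line with direction $\xi$ that meets $\Omega_s$, the variation of $u\cdot\xi$ is at least $\sqrt2$. Moreover $|\partial_\xi(u\cdot\xi)|\ls|\gd(u)|/2$. For one of the two signs, these lines fill a strip of width at least $\diam\Omega_s/\sqrt2$. Hence $\int|\gd(u)|\gs2\diam\Omega_s$, and the convex hull of $\Omega_s$ has perimeter at most $\pi\diam\Omega_s$.
\end{proof}

\subsection{General case: channels and their cost}
\label{sec:channels}
We fix the absolute constants
\[
\beta=\frac1{200},\qquad M=\frac{256}{\beta^2},\qquad E_0=\frac{\beta^2}{36},\qquad
\kappa=\sqrt{\frac{E_0}{40M}},\qquad h=\frac{520}{\kappa}.
\]
Let $D_j$ be finitely many closed discs, possibly overlapping, with centres $a_j$ and radii $r_j$, such that
\[
r_j\gs\delta>0,\qquad\sum\nolimits_jr_j\ls\Lambda .
\]
Let $K$ be their union, and let $n$ be the least integer with $\ell_0:=2^n\delta\gs40\Lambda$. Put $U=\{\dist(\cdot,K)\ls(h+2)\ell_0\}$. For a bounded vector field $F$, define
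\[
\|F\|:=\inf\big\{TV(\nabla\varphi):\ \varphi\text{ Lipschitz},\ \varphi=0\text{ outside }U,\ \nabla\varphi=F\text{ a.e. in }K\big\},
\]
where $TV$ is the total variation in $\R^2$. This is a seminorm with values in $[0,\infty]$, which depends only on the restriction of $F$ to $K$. Our aim is to bound $\|e_1\|$.

\begin{definition}[Channels]
Let $(\rho,\omega)$ be either the Cartesian coordinates $(x_1,x_2)$, or polar coordinates about some point. A \emph{channel} is a set $S=\{\rho\in I,\ \omega\in J\}$, where $I,J$ are compact intervals of positive length, $|J|\ls\pi$ in the polar case, and the \emph{width} $\ell=|I|$ equals $2^k\delta$ for an integer $k\ls n$. The \emph{length} of $S$ is that of the longer of its two sides $\{\rho\in\partial I\}$. Its \emph{ends} are the two segments $\{\omega\in\partial J\}$. With $F_S:=1_S\nabla\rho$, the \emph{cost} of $S$ is
\[
\Phi(S):=\|F_S\|/\ell ,
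\]
and its \emph{density} is
\[
\theta(S):=\frac1\ell\sum_{D_j\cap S\neq\emptyset}w_j,\qquad
w_j:=\big|I\cap[\rho(a_j)-2r_j,\rho(a_j)+2r_j]\big| .
\]
\end{definition}

Since $\rho$ is $1$-Lipschitz, each disc that meets $S$ satisfies
\begin{equation}\label{eq:weights}
\min\{r_j,\ell\}\ls w_j\ls4r_j .
\end{equation}
In particular $\theta(S)=0$ implies $\Phi(S)=0$, and
\begin{equation}\label{eq:bottom}
\ell\ls\delta\quad\Longrightarrow\quad\theta(S)=0\ \text{ or }\ \theta(S)\gs1 .
\end{equation}
Bisecting $I$ divides $S$ into two channels $S',S''$, its \emph{halves}. The channels obtained by repeated bisection are the \emph{strips} of $S$. From the definitions,
\begin{equation}\label{eq:halves}
\theta(S')+\theta(S'')\ls2\theta(S),\qquad \Phi(S)\ls\tfrac12\big(\Phi(S')+\Phi(S'')\big).
\end{equation}

A vortex running along a channel has to turn around beyond the ends, where it disturbs other discs. We therefore keep track of the solid near the ends. For $A\subset\R^2$ put
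\[
m(A):=\sum_{D_j\cap A\neq\emptyset}r_j .
\]
For a segment $\sigma$, let $\widehat\sigma$ be the closed disc with diameter $\sigma$, and let $\sigma^t$ be the closed $t$-neighbourhood of $\sigma$. If one side of $\sigma$ is marked, the \emph{cap} $H(\sigma)$ is the closed half of $\widehat\sigma$ on that side. Subsegments inherit the marking. An end of a channel is marked on the side facing away from the channel.

\begin{definition}[Clear ends]
A segment $\sigma$ is \emph{clear} if $m(\widehat\sigma\cap\sigma^t)\ls\kappa t$ for $0<t\ls|\sigma|$. A channel is \emph{admissible} if both its ends are clear. For a marked segment, let $\mathcal G_i(\sigma)$ be its division into $2^i$ equal pieces, and put
\[
E(\sigma):=M\sum_{i\gs0}\Big(\frac45\Big)^i\sum_{\sigma'\in\mathcal G_i(\sigma)}\Big(\frac{m(H(\sigma'))}{|\sigma'|}\Big)^2 .
\]
We write $E(S)$ for the sum of $E(\sigma)$ over the two ends of $S$.
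\end{definition}

Subsegments of clear segments are clear, so strips of admissible channels are admissible. Dropping the term $i=0$ shows that the values of $E$ on the two halves of $\sigma$ have sum at most $\frac54E(\sigma)$. Consequently
\begin{equation}\label{eq:Ehalves}
E(S')+E(S'')\ls\tfrac54E(S).
\end{equation}

\begin{lem}\label{lem:ends}
Let $\sigma$ be a clear marked segment and $k\gs0$. If $m(H(\sigma)\cap\sigma^t)\ls\lambda t$ for $0<t\ls2^{-k}|\sigma|$, then
\[
\sum_{\sigma'\in\mathcal G_k(\sigma)}E(\sigma')\ls20M\lambda^2 .
\]
In particular, $E(S)\ls E_0$ for every admissible channel.
\end{lem}
\begin{proof}
Let $i\gs k$ and $t=2^{-i}|\sigma|$. The caps of the pieces in $\mathcal G_i(\sigma)$ lie in $H(\sigma)\cap\sigma^t$. A disc that meets one of them has radius at most $\kappa t<t/2$, so it meets at most two. The numbers $m(H(\sigma'))/t$, $\sigma'\in\mathcal G_i(\sigma)$, thus have sum at most $2\lambda$, and their squares have sum at most $4\lambda^2$. Multiply by $M(4/5)^{i-k}$ and sum over $i$. For the last assertion take $k=0$ and $\lambda=\kappa$.
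\end{proof}

We now introduce the Bellman function. For $z,\theta,E\gs0$ let
\[
W(z)=\begin{cases}z&z\ls\frac12,\\[2pt] \dfrac1{4(1-z)}&\frac12\ls z<1,\\[6pt] +\infty&z\gs1,\end{cases}
\qquad
\begin{aligned}Z(z)&=W(z)-z,\\[3pt] Q(\theta,E)&=\theta^3+\theta E+E^{3/2}.\end{aligned}
\]
The function $Z$ is convex and nondecreasing, vanishes on $[0,\frac12]$, and is $C^1$ on $[0,1)$. Put
\[
B(\theta,E):=\theta+Q(\theta,E)+Z(\theta+E),\qquad B(S):=B(\theta(S),E(S)).
\]
Note that $B$ is nondecreasing in both variables. We shall prove that admissible channels satisfy
\begin{equation}\label{eq:claim}
\Phi(S)\ls G\,B(S)
\end{equation}
with $G$ of order $\sqrt n$. The blow-up of $B$ makes \eqref{eq:claim} trivial at the smallest scale, and $Q$ will pay for the caps. At low density, the dependence on $E$ can be removed.

\begin{lem}\label{lem:sparse}
Assume that \eqref{eq:claim} holds for all admissible channels of width at most $\ell$. Then those with $\theta(S)\ls\frac1{10}$ satisfy $\Phi(S)\ls2G\,\theta(S)$.
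\end{lem}
\begin{proof}
Bisect repeatedly, and stop at a strip $T$ as soon as $\theta(T)=0$ or $\theta(T)>\frac1{10}$. The process ends by \eqref{eq:bottom}. In the first case $\Phi(T)=0$. In the second, $\theta(T)\ls\frac15$ by \eqref{eq:halves}, and $E(T)\ls E_0$, so that $B(T)\ls2\theta(T)$. Summing over the strips with \eqref{eq:halves} gives the result.
\end{proof}

\subsection{Short channels}
The next inequality is the source of the square root: an additive error $\ve$ results in a relative loss of order $\ve^2$.

\begin{lem}\label{lem:bellman}
Let $0<\ve\ls\beta$. Consider nonnegative numbers with
\[
\theta'+\theta''\ls2\theta,\qquad E'+E''\ls\tfrac54E,\qquad E\ls E_0,\qquad\theta+E<1,
\]
and write $B,B',B''$ for $B(\theta,E),B(\theta',E'),B(\theta'',E'')$. Then
\[
\min\Big\{\frac{B'+B''}2,\ \min\{B',B''\}+\ve+\beta\sqrt E\Big\}\ls\Big(1+\frac{2\ve^2}{\beta^2}\Big)B .
\]
\end{lem}
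\begin{proof}
We first check that, if $0\ls v\ls z<1$ and $W(z)-W(z-v)\ls d\ls\frac1{10}$, then
\begin{equation}\label{eq:second}
Z(z+v)+Z(z-v)-2Z(z)\ls150\,d^2 .
\end{equation}
Since $W'\gs1$, we have $v\ls d$. If $z\ls\frac34$, it suffices to note that $W''\ls150$ on $[0,0.85]$. If $q:=1-z<\frac14$, the hypothesis reads $v\ls4dq(q+v)$. It gives $v\ls5dq^2\ls q/8$, and the left side of \eqref{eq:second} equals $v^2/(2q(q^2-v^2))\ls v^2/q^3\ls25d^2$.

By monotonicity we may assume $\theta'+\theta''=2\theta$. Let $z=\theta+E$, $z'=\theta'+E'$ and $z''=\theta''+E''$, labelled so that $z'\ls z''$. As $z'+z''\ls2z$, the number $v:=z-z'$ lies in $[0,z]$, and $z''\ls z+v$. From $\theta'\ls z<1$ and $E'\ls\frac54E$ we get $Q(\theta',E')\ls Q(\theta,E)+5E$. Since $B=W(z)-E+Q(\theta,E)$ and $6E\ls\beta\sqrt E$, it follows that
\[
B'\ls B-\big(W(z)-W(z-v)\big)+\beta\sqrt E .
\]
So if $W(z)-W(z-v)\gs\ve+2\beta\sqrt E$, then $B'+\ve+\beta\sqrt E\ls B$ and we are done.

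Otherwise $v<\ve+2\beta\sqrt E$. Put $d=\ve+3\beta\sqrt E\ls\frac1{10}$ and $\Delta=|\theta'-\theta|$. Then $\Delta\ls\theta$ and $\Delta\ls v+|E-E'|\ls v+E\ls d$. The left side of \eqref{eq:second} vanishes unless $z+v>\frac12$, in which case $\theta\gs\frac14$. Therefore
\[
\tfrac12\big(Z(z')+Z(z'')\big)\ls Z(z)+300\,\theta d^2 .
\]
Using $\frac12(\frac54)^{3/2}<\frac7{10}$, we also have
\[
\tfrac12\big(Q(\theta',E')+Q(\theta'',E'')\big)\ls\theta^3+3\theta\Delta^2+\tfrac58(\theta+\Delta)E+\tfrac7{10}E^{3/2}.
\]
Adding these,
\[
\tfrac12(B'+B'')-B\ls303\,\theta d^2+\tfrac58\Delta E-\tfrac38\theta E-\tfrac3{10}E^{3/2}.
\]
If $\ve\ls\beta\sqrt E$, then $\Delta\ls d\ls4\beta\sqrt E$, and the right side is nonpositive. If not, then $d\ls4\ve$ and $E\ls\ve^2/\beta^2$, and the right side is at most $(4848+\beta^{-2})\theta\ve^2\ls2\beta^{-2}\ve^2B$.
\end{proof}

\begin{prop}\label{prop:short}
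There is an absolute constant $C_1$ with the following property. Let $S$ be an admissible channel of width $\ell$ and length at most $h\ell$. Let $0<\ve\ls\beta$ and $G\gs C_1/\ve$, and assume \eqref{eq:claim} for all admissible channels of width at most $\ell/2$. Then
\[
\Phi(S)\ls G\Big(1+\frac{2\ve^2}{\beta^2}\Big)B(S).
\]
\end{prop}
\begin{proof}
We may assume that $S$ meets $K$ and that $B(S)<\infty$. Let $\sigma_1,\sigma_2$ be the ends of $S$, with midpoints $o_1,o_2$. The cap $H_i=H(\sigma_i)$ is a polar channel of width $\ell/2$ about $o_i$. Its ends are the two halves of $\sigma_i$, so it is admissible. By \eqref{eq:weights},
\[
\theta(H_i)\ls\frac{8\,m(H_i)}\ell\ls\min\Big\{8\kappa,\ 8\sqrt{E(S)/M}\Big\}.
\]
Lemma \ref{lem:sparse} applies, and gives
\begin{equation}\label{eq:caps}
\tfrac12\big(\Phi(H_1)+\Phi(H_2)\big)\ls16\,G\sqrt{E(S)/M}=G\beta\sqrt{E(S)} .
\end{equation}

Define, almost everywhere, the stream function of a vortex by
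\[
\varphi(x)=1_S(x)\dist(\rho(x),\partial I)+\sum_{i=1,2}1_{H_i}(x)\big(\ell/2-|x-o_i|\big).
\]
The traces from $S$ and from $H_i$ agree on $\sigma_i$, and all other boundary traces vanish. So $\varphi$ is Lipschitz, and it vanishes outside $U$. In each of the two halves of $S$ and the two caps, the gradient of the corresponding term has modulus one. Its Hessian is zero, or has modulus the inverse distance to the polar centre, and so has integral at most $\pi\ell$. The four pieces have perimeters at most $Ch\ell$. Hence $TV(\nabla\varphi)\ls C_1\ell$ with an absolute constant $C_1$.

If $S'$ is the half of $S$ where $\rho$ is smaller, then $\nabla\varphi=F_{S'}-F_{S''}-F_{H_1}-F_{H_2}$. Therefore
\[
F_S=2F_{S'}-(\nabla\varphi+F_{H_1}+F_{H_2})=2F_{S''}+(\nabla\varphi+F_{H_1}+F_{H_2}).
\]
Taking seminorms, dividing by $\ell$ and using \eqref{eq:caps}, we obtain
\[
\Phi(S)\ls\min\{\Phi(S'),\Phi(S'')\}+G\big(\ve+\beta\sqrt{E(S)}\big).
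\]
We also have \eqref{eq:halves} and \eqref{eq:Ehalves}. It remains to apply \eqref{eq:claim} to $S'$ and $S''$, and then Lemma \ref{lem:bellman}.
\end{proof}

\subsection{Long channels}
The cost of the vortex grows with the length of the channel, so long channels have to be cut. A cut creates two new ends. They must be paid for by the superadditivity of $Q$, even when almost all the solid lies on one side.

\begin{prop}\label{prop:long}
Let $S$ be an admissible channel of width $\ell$ and length $L>h\ell$. Assume \eqref{eq:claim} for all admissible channels of smaller width, and for those of width $\ell$ and length at most $3L/4$. Then \eqref{eq:claim} holds for $S$, with the same $G$.
\end{prop}
\begin{proof}
Write $\theta=\theta(S)$ and $E=E(S)$. We may assume $\theta>0$ and $z:=\theta+E<1$. By \eqref{eq:weights}, each disc meeting $S$ then has $r_j\ls w_j$.

\emph{Step 1: choice of the cut.} Let $y\in[0,L]$ be the arc length along the longer side, regarded as a function of $\omega$ on $S$. In the polar case the outer radius $R$ is at least $h\ell/\pi$, and $y$ has Lipschitz constant at most $\frac\pi2R/(R-\ell)$. So in both cases $y$ is $2$-Lipschitz on $S$. For each disc meeting $S$, let $y_j$ be the value of $y$ at some point of $D_j\cap S$. Put
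\[
\mu=\frac1\ell\sum_{D_j\cap S\ne\emptyset}w_j\,\delta_{y_j},\qquad f(y)=\mu((y,\infty)),
\]
where $\delta_{y_j}$ is the Dirac mass. The measure $\mu$ has mass $\theta$. Reversing $y$ if necessary, we assume $f(L/2)\ls\theta/2$.

The Stieltjes measure $\nu=-\mathrm d\sqrt f$ has mass $\sqrt\theta$. By the Hardy--Littlewood inequality, its centred maximal function exceeds $13\sqrt\theta/L$ on a set of measure at most $3L/13<L/4$. Hence there is $y_*\in(L/2,3L/4)$ with
\[
\nu([y_*-t,y_*+t])\ls\frac{26\sqrt\theta\,t}L\ls b(t):=\frac{\kappa\sqrt\theta\,t}{20\,\ell}\qquad\text{for all }t>0 .
\]
In particular $y_*$ is not an atom of $\mu$. With $s:=f(y_*)\ls\theta/2$, we deduce
\begin{equation}\label{eq:mu}
\begin{gathered}
\mu([y_*,y_*+t])\ls2\sqrt s\,b(t),\qquad \mu([y_*-t,y_*])\ls2\sqrt s\,b(t)+b(t)^2,\\
\mu([y_*-t,y_*+t])\ls2\sqrt\theta\,b(t).
\end{gathered}
\end{equation}
The segment $\sigma=\{y=y_*\}$ cuts $S$ into channels $S_1=\{y\ls y_*\}$ and $S_2=\{y\gs y_*\}$, of length at most $3L/4$. Note that $\widehat\sigma\subset S$.

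The last bound in \eqref{eq:mu}, with $t=|y_j-y_*|$, gives $r_j\ls w_j\ls\frac\kappa{10}|y_j-y_*|$. Thus on $D_j\cap S$ we have $|y-y_j|\ls4r_j\ls\frac12|y_j-y_*|$. It follows that $D_j$ meets only that one of $S_1,S_2$ which corresponds to $y_j$, so
\[
\theta(S_1)=\theta-s,\qquad\theta(S_2)=s .
\]
It also follows that $|y_j-y_*|\ls4t$ if $D_j$ meets $S\cap\sigma^t$. By \eqref{eq:mu},
\begin{equation}\label{eq:near}
m(S_2\cap\sigma^t)\ls\frac{2\kappa}5\sqrt{s\theta}\;t,\qquad
m(S_1\cap\sigma^t)\ls\Big(\frac{2\kappa}5\sqrt{s\theta}+\frac{\kappa^2\theta\,t}{25\,\ell}\Big)t .
\end{equation}
So $\sigma$ is clear, and $S_1,S_2$ are admissible.

\emph{Step 2: the new ends.} Write $E=E_1+E_2$, where $E_i$ comes from the end shared by $S$ and $S_i$, and put $\eta=s\theta/10$. As an end of $S_1$, the segment $\sigma$ has its cap in $S_2$. Lemma \ref{lem:ends}, with $\lambda=\kappa\sqrt{s\theta}$ and $20M\lambda^2\ls\eta$, gives
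\begin{equation}\label{eq:ES1}
E(S_1)\ls E_1+\eta .
\end{equation}
If $s=0$, then $\Phi(S_2)=0$ and $B(S_1)\ls B(S)$, which finishes the proof. Assume $s>0$.

For $S_2$, the last term of \eqref{eq:near} is harmless only at small scales, so we pass to strips. Let $k=0$ if $\theta<16s$. Otherwise let $k$ be the largest integer with $2^k\ls\frac12\sqrt{\theta/s}$. In both cases
\begin{equation}\label{eq:k}
2^{-k}\ls4\sqrt{s/\theta},\qquad 4^ks\ls\theta/2 .
\end{equation}
By \eqref{eq:near}, $m(S_1\cap\sigma^t)\ls\kappa\sqrt{s\theta}\,t$ for $t\ls2^{-k}\ell$. Let $T_1,\dots,T_{2^k}$ be the strips of $S_2$ of width $2^{-k}\ell$. We use Lemma \ref{lem:ends} at the new end, and the factor $\frac54$ per bisection at the old one. This gives
\begin{equation}\label{eq:strips}
\sum\nolimits_i\theta(T_i)\ls2^ks,\qquad\sum\nolimits_iE(T_i)\ls(\tfrac54)^kE_2+\eta .
\end{equation}
We have $\Phi(S)\ls\Phi(S_1)+2^{-k}\sum_i\Phi(T_i)$, and \eqref{eq:claim} applies to $S_1$ and to each $T_i$. So it is enough to show that
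\begin{equation}\label{eq:noloss}
B(S_1)+2^{-k}\sum\nolimits_iB(T_i)\ls B(S).
\end{equation}

\emph{Step 3: proof of \eqref{eq:noloss}.} We treat the terms of $B$ separately. The linear terms on the left add up to at most $\theta$.

For $Z$, put $z_1=\theta-s+E_1+\eta\ls z$. If $k\gs1$, then $\theta(T_i)\ls\frac14$ and $E(T_i)\ls E_0$, so the strips contribute nothing. If $k=0$, put $z_2=s+E_2+\eta$. Then $z_2\ls z$ and $z_1+z_2\ls z+\frac12$. Either one of $Z(z_1),Z(z_2)$ vanishes, or convexity gives $Z(z_1)+Z(z_2)\ls Z(z_1+z_2-\frac12)$. In all cases the total is at most $Z(z)$.

By \eqref{eq:ES1}--\eqref{eq:strips}, the three terms of $Q$ contribute at most
\begin{align*}
(\theta-s)^3+4^ks^3&\ls\theta^3-\tfrac34s\theta^2,\\
(\theta-s)(E_1+\eta)+s\big((\tfrac54)^kE_2+\eta\big)&\ls\theta E-sE+\theta\eta,\\
(E_1+\eta)^{3/2}+2^{-k}\big((\tfrac54)^kE_2+\eta\big)^{3/2}&\ls(E+2\eta)^{3/2}\ls E^{3/2}+3\eta(\sqrt E+\theta).
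\end{align*}
Here we used $(\frac54)^ks\ls\theta/2\ls\theta-s$, $(\frac54)^{3/2}<2$ and $2\eta\ls\theta^2$. Finally,
\[
\theta\eta+3\eta(\sqrt E+\theta)=\frac s{10}\big(4\theta^2+3\theta\sqrt E\big)\ls\tfrac34s\theta^2+sE .
\]
So the terms of $Q$ add up to at most $Q(\theta,E)$, and \eqref{eq:noloss} follows.
\end{proof}

\subsection{Behavior of the drag as the number of particles grows}
\label{sec:conclusion}

\begin{thm}\label{thm:discs}
Let $K\subset\R^2$ be a nonempty finite union of closed discs whose radii are at least $\delta$ and have sum at most $\Lambda$. Then there is a Lipschitz function $\varphi$, supported within distance $C\Lambda$ of $K$, such that
\[
\nabla\varphi=e_1\ \text{ a.e. in }K,\qquad TV(\nabla\varphi)\ls C\Lambda\sqrt{\log(2\Lambda/\delta)} .
\]
\end{thm}
\begin{proof}
We keep the notation of Section \ref{sec:channels}. Put $\ve=\beta/\sqrt n$ and
\[
G_k=\frac{C_1}\ve\Big(1+\frac2n\Big)^k,\qquad0\ls k\ls n .
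\]
We claim that \eqref{eq:claim} holds with $G=G_k$ for all admissible channels of width at most $2^k\delta$. For $k=0$ this follows from \eqref{eq:bottom}, since either $\Phi(S)=0$ or $B(S)=\infty$. Assume the claim for $k-1$, and let $\ell=2^k\delta$. Proposition \ref{prop:short} proves it for width $\ell$ and length at most $h\ell$. Proposition \ref{prop:long} extends it, by induction on $i$, to length at most $(4/3)^ih\ell$. This proves the claim.

Now cover $K$ by finitely many rectangles $S_i=[i\ell_0,(i+1)\ell_0]\times[-R,R]$. For large $R$ they are admissible, since their ends are far from $K$. Moreover $\sum_i\theta(S_i)\ls4\Lambda/\ell_0\ls\frac1{10}$. By Lemma \ref{lem:sparse},
\[
\|e_1\|\ls\sum\nolimits_i\ell_0\Phi(S_i)\ls8G_n\Lambda\ls C\sqrt n\,\Lambda ,
\]
and $n\ls C\log(2\Lambda/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} i)]
Put $\Lambda=\Hull(\Omega_s)$ and $\delta=\Lambda/(2N)$. Take the discs of Lemma \ref{lem:cover} and add $\delta$ to each radius. Their union $K$ contains the $\delta$-neighbourhood of $\Omega_s$, and Theorem \ref{thm:discs} applies to it. Let $\psi$ be a mollification of $\varphi$ at a scale smaller than $\delta$. Then $u=\nabla^\perp\psi$ is smooth and divergence free, equals $e_2$ in $\Omega_s$, and is supported within distance $C\Lambda$ of $\Omega_s$. Moreover
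\[
\int|\gd(u)|\ls C\,TV(\nabla\varphi)\ls C\Lambda\sqrt{\log(4N)} .\qedhere
\]
\end{proof}

\section{Application examples}
\label{sec:examples}
Lower bounds for the drag come from stress fields. We describe one that carries a given normal load on a line or a plane, and then choose the load.

\subsection{Stress fields and Kahane's construction}
Let $d\in\{2,3\}$, and write points as $(x,y)\in\R^{d-1}\times\R$, with $y$ vertical. Let $\Gamma_y$ be the centred Gaussian density on $\R^{d-1}$ with covariance $y^2\,\mathrm{Id}$. For bounded compactly supported $g$, put
\[
A_g(x,y)=(g*\Gamma_y)(x),\qquad[g]:=\sup_{x,\ y>0}y\,|\nabla A_g(x,y)| .
\]
The seminorm $[\,\cdot\,]$ is invariant under translations and dilations, and $[g]\ls C\|g\|_\infty$.

\begin{lem}\label{lem:stress}
For every compactly supported, divergence free $u\in H^1(\R^d;\R^d)$,
\[
\Big|\int_{\R^{d-1}}g(x)\,u_d(x,0)\dd x\Big|\ls C\,[g]\int_{\R^d}|\gd(u)| .
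\]
\end{lem}
\begin{proof}
The function $A=A_g$ solves $\partial_yA=y\Delta_xA$. In $\{y>0\}$, define a symmetric tensor $T$ by
\[
T_{ij}=y\,\partial_yA\,\delta_{ij},\qquad T_{id}=-y\,\partial_iA\quad(i,j<d),\qquad T_{dd}=0 .
\]
The stress $A\,\mathrm{Id}+T$ is divergence free. Indeed, row $i<d$ gives $\partial_i(A+y\partial_yA)-\partial_y(y\partial_iA)=0$, and row $d$ gives $\partial_yA-y\Delta_xA=0$. Since $\div u=0$, an integration by parts over $\{y>t\}$ yields
\[
\int_{\{y=t\}}\Big(A\,u_d-t\sum_{i<d}\partial_iA\,u_i\Big)=-\frac12\int_{\{y>t\}}\sum_{i,j}T_{ij}\,\gd_{ij}(u).
\]
As $t\to0$, we have $A(\cdot,t)\to g$, $t\nabla_xA(\cdot,t)\to0$ and $u(\cdot,t)\to u(\cdot,0)$ in $L^2$. We conclude by $|T|\ls C[g]$.
\end{proof}

The isotropic part $A\,\mathrm{Id}$ is a pressure and does not appear in the estimate. This allows large loads $g$, which we produce by the construction of Kahane \cite{Kah69}.

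Let $g_0$ be a compactly supported function on $\R$ with nonnegative integer values. Assume that it is constant on each interval of the grid $\Z$, with jumps of size at most $2$. Given $g_k$, constant on the intervals of the grid $4^{-k}\Z$, define $g_{k+1}$ as follows. On an interval where $g_k=0$, nothing changes. On an interval where $g_k>0$, add $-1,+1,+1,-1$ on its four quarters, in this order. Let $K_n$ be the support of $g_n$.

\begin{lem}\label{lem:kahane}
For $n\gs1$, the set $K_n$ consists of at most $4^n|K_0|$ intervals, and
\[
\int g_n=\int g_0,\qquad|K_n|\ls\frac1{\sqrt n}\int g_0,\qquad[g_n-g_0]\ls C .
\]
\end{lem}
\begin{proof}
The count and the equality of integrals are immediate. For $x$ uniformly distributed in a unit interval where $g_0=a$, the sequence $g_k(x)$ is a simple random walk started at $a$ and stopped at $0$. By reflection, it is positive at time $n$ with probability $\mathbb P(-a<X_n\ls a)$, where $X_n$ is the unstopped walk from $0$. This is at most $a2^{-n}\binom n{\lfloor n/2\rfloor}\ls a/\sqrt n$, which bounds $|K_n|$.

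Next, all jumps of $g_k$ have size at most $2$. This is clear at the new grid points. At an old grid point, the jump is unchanged if both neighbouring values are positive, and otherwise its size does not increase. Also, $g_{k+1}-g_k$ has a primitive bounded by $4^{-k-1}$, so for $n\gs k$ the function $g_n-g_k$ has a primitive bounded by $4^{-k}$.

We use two elementary bounds, both consequences of $\partial_yA_g=y\partial_x^2A_g$ and the decay of the Gaussian. If $g$ has a primitive bounded by $4y$, then $y|\nabla A_g(\cdot,y)|\ls C$. The same holds if $g$ is a step function with jumps of size at most $4$, spaced at least $y$ apart. For $y\gs1$, apply the first bound to $g_n-g_0$. For $4^{-k-1}<y\ls4^{-k}$, let $j=\min\{k,n\}$, and apply the first bound to $g_n-g_j$ and the second to $g_j-g_0$.
\end{proof}

\subsection{Multiple particles in the plane}

\begin{example}[A row of discs; proof of Theorem \ref{thm:main} ii)]\label{ex:row}
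Take $g_0=1_{[0,1]}$ and $n=\max\{1,\lfloor\log_4N\rfloor\}$. The set $K_n$ has at most $N$ components; note that $K_1=[\frac14,\frac34]$. Let $\Omega_s$ be the union of the open discs whose diameters are the components of $K_n\times\{0\}$. Their closures are disjoint, and by Lemma \ref{lem:kahane},
\[
\Hull(\Omega_s)\ls\per\Omega_s\ls\pi/\sqrt n,\qquad[g_n]\ls[g_0]+C\ls C .
\]
If $u$ is admissible for $\Drag(\Omega_s)$, then $u_2(\cdot,0)=1$ a.e.~in $K_n$. Lemma \ref{lem:stress} gives
\begin{equation}\label{eq:row}
1=\int g_n(x)\,u_2(x,0)\dd x\ls C\int|\gd(u)| .
\end{equation}
Hence $\Drag(\Omega_s)\gs c$, and $\Drag(\Omega_s)/\Hull(\Omega_s)\gs c\sqrt{\log N}$.

The same argument applies to each bounded open neighbourhood of the compact set $\bigcap_nK_n\times\{0\}$, because such a neighbourhood contains some $K_n\times\{0\}$. All these neighbourhoods have drag at least $c$, although the set has zero length.
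\end{example}

\begin{rem}\label{rem:rotation}
Suppose that the linked assembly may perform any rigid motion. This can only increase $\Yin$, so the lower bound for $\Yin$ in Theorem \ref{thm:main} i) persists. In Example \ref{ex:row}, both $g_n$ and $\Omega_s$ are symmetric about $x=\frac12$. If $u$ is a rigid motion on $\Omega_s$, then $\int g_nu_2(\cdot,0)$ is therefore the mean of $u_2$ over $\Omega_s$. As in \eqref{eq:row} we get $\Yin(\Omega)\ls C|\Omega_s|$, so the upper bound for $\Yin$ in part ii) persists too.
\end{rem}

Sieves can also reproduce the drag of a given body almost exactly. Note that $\Drag(\Omega_s)\ls\Drag(X)$ whenever $\Omega_s\subset X$.

\begin{thm}\label{thm:hollow}
Let $X\subset\R^2$ be nonempty, bounded, open and convex, and let $0<\ve<1$. For all large $N$ there is an open set $\Omega_s\subset X$, with at most $N$ components, such that
\[
\Drag(\Omega_s)\gs(1-\ve)\Drag(X),\qquad\per\Omega_s\ls\frac{C(X,\ve)}{\sqrt{\log N}} .
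\]
Conversely, every bounded open set with at most $N$ components and drag at least $(1-\ve)\Drag(X)$ has perimeter at least $c(1-\ve)\Drag(X)/\sqrt{\log N}$.
\end{thm}
\begin{proof}
The converse follows from Theorem \ref{thm:main} i). For the construction, assume $0\in X$, and note that $0<\Drag(X)<\infty$ by Proposition \ref{prop:one}. Enumerate as $\sigma_1,\sigma_2,\dots$ the horizontal and vertical closed segments in $X$ with rational endpoints. Let $\nu_i$ be a unit normal to $\sigma_i$, let $\chi_i$ be the symmetric tent function of height one on $\sigma_i$, and put
\[
L_i(u)=\int_{\sigma_i}\chi_i\,(u-e_2)\cdot\nu_i\dd\mathcal H^1 .
\]

\emph{Step 1.} We claim that there is an integer $q$ such that every compactly supported, divergence free $u\in H^1$ with $|L_i(u)|\ls1/q$ for $i\ls q$ satisfies $\int|\gd(u)|\gs(1-\ve)\Drag(X)$.

Otherwise, take a counterexample $u_q=\nabla^\perp\psi_q$ for each $q$. Compactly supported fields in the plane satisfy $\|u\|_{L^2}\ls C\int|\gd(u)|$, by \cite{Str73}. So after adding constants to $\psi_q$ and passing to a subsequence, $\psi_q\rightharpoonup\psi$ in $H^1_{\mathrm{loc}}$. The limit $u=\nabla^\perp\psi$ is in $L^2(\R^2)$, and $\gd(u)$ is a measure of mass at most $(1-\ve)\Drag(X)$.

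Integrating by parts along $\sigma_i$, we see that $\pm L_i(u_q)$ is the difference between the means of $\psi_q-x_1$ on the two halves of $\sigma_i$. Traces are weakly continuous, so these means agree for $\psi-x_1$. They depend continuously on the segment, so they agree on every horizontal or vertical segment in $X$. Mollifications of $\psi-x_1$ inherit this property locally, and hence have zero gradient. Thus $u=e_2$ in $X$.

For $\alpha>1$, the field $u(\cdot/\alpha)$ equals $e_2$ near $\overline X$. Mollifying it gives a smooth $\tilde u=\nabla^\perp\tilde\psi\in L^2$, equal to $e_2$ in $X$, with $\int|\gd(\tilde u)|\ls\alpha(1-\ve)\Drag(X)$. Subtract from $\tilde\psi$ its mean on the annulus $\{R<|x|<2R\}$, and cut it off there. By the Poincar\'e and Cauchy--Schwarz inequalities, this adds at most $C\|\tilde u\|_{L^2(\{|x|>R\})}$ to the integral. Letting $R\to\infty$ and $\alpha\to1$ gives $\Drag(X)\ls(1-\ve)\Drag(X)$, a contradiction.

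\emph{Step 2.} Let $p$ be a large integer. Apply Lemma \ref{lem:kahane} to $g_0(x)=\lfloor(p-|x|)_+\rfloor$, and transfer $g_n/p$ from $[-p,p]$ to each $\sigma_i$, $i\ls q$, by a similarity. The resulting functions $f_i$ satisfy
\[
[f_i-\chi_i]\ls C/p,\qquad\Big|\int_{\sigma_i}(f_i-\chi_i)\Big|\ls\diam X/p .
\]
Their supports consist of at most $2pq\,4^n$ segments, of total length at most $pq\diam X/\sqrt n$. Let $\Omega_s\subset X$ be a union of thin open rectangles, one around each of these segments, with $\per\Omega_s\ls3pq\diam X/\sqrt n$.

Let $u$ be admissible for $\Drag(\Omega_s)$, with $\int|\gd(u)|\ls\Drag(X)$. Since $u=e_2$ on the support of $f_i$, Lemma \ref{lem:stress}, in rotated coordinates if necessary, gives
\[
|L_i(u)|=\Big|\int_{\sigma_i}(\chi_i-f_i)(u-e_2)\cdot\nu_i\Big|\ls\frac{C\,\Drag(X)+\diam X}p .
\]
Fix $p$, independently of $n$, so that the right side is at most $1/q$. By Step 1, $\Drag(\Omega_s)\gs(1-\ve)\Drag(X)$. It remains to take the largest $n$ with $2pq\,4^n\ls N$.
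\end{proof}

\subsection{A single particle in space}
In three dimensions we define $\Drag$ in the same way, for vertical translation. The bars of a sieve can now be joined to each other at almost no cost in area.

\begin{example}[A comb]\label{ex:comb}
Take $g_n$ and $K_n$ as in Example \ref{ex:row}, for any $n\gs1$. In the horizontal plane $\{y=0\}$, consider the comb
\[
(K_n\times[0,1])\cup([0,1]\times\{0\}).
\]
A thin enough open neighbourhood $\Omega_s\subset\R^3$ of it is connected and has surface area at most $C/\sqrt n$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$, and let $g(x_1,x_2)=g_n(x_1)\chi(x_2)$. Then $A_g=A_{g_n}A_\chi$. Both $A_\chi$ and $\nabla A_\chi$ are bounded, while $0\ls A_{g_n}\ls C/y$ because $g_n\gs0$ and $\int g_n=1$. Therefore
\[
y|\nabla A_g|\ls[g_n]\,|A_\chi|+y\,A_{g_n}|\nabla A_\chi|\ls C .
\]
Lemma \ref{lem:stress} gives $\Drag(\Omega_s)\gs c$ for all $n$. So the drag of a connected particle in space is not bounded by any multiple of its surface area.
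\end{example}

This example shows that Theorem \ref{thm:main} i), which counts connected components, is specific to the plane. It leaves open the corresponding question for $N$ linked balls in space. Our vortices are closed by half-discs which are again channels, and we do not know a substitute for this in three dimensions.

\end{document}
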